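# Order-Optimal Online Allocation of Standing Elastic Demands with Arbitrary Phase Angles under an Apparent Power Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complex-valued power demands can cancel one another, so serving one customer may create room for the next. This paper determines how well an online algorithm can exploit this effect when capacity is constant and demands are *standing*: they arrive one per time slot and stay until the end of the horizon. Let the demands lie in a sector of angle $\theta$, let utility per unit of apparent power vary by a factor of at most $\rho$, and let the requested magnitudes sum to at most $D$ times the capacity. For elastic demands we find the best competitive ratio, up to an absolute constant, for all $\theta$, $\rho$ and $D$. For $\theta<\pi$ and unbounded $D$, the loss factor is $\Theta(\log(2\rho\sec\frac\theta2))$, which is logarithmic rather than linear in $\sec\frac\theta2$. For $\theta\ge\pi$ it is $\Theta(\min\{D,\ \log(2\rho D)+\sqrt{(\theta-\pi)D}\})$. The same bounds hold for inelastic demands of at most half the capacity when $\theta\le\pi$, and for sufficiently small inelastic demands at any angle.

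**Keywords:** Demand response, apparent power, reactive compensation, phase angle, competitive analysis.

## I. Introduction

A transformer or generator limits the magnitude of the complex power drawn through it. Under such a limit, inductive and capacitive loads offset each other, and so do consumers and producers. The apparent powers of the served customers can therefore add up to many times the capacity.

Karapetyan, Khonji, Chau and Elbassioni [1] studied online demand response under this constraint. For phase angles differing by at most $\theta\le\frac\pi2$, they obtained the competitive ratio
$$\Omega\left(\frac{\cos\frac\theta2}{\log(1+\rho T_{\max})}\right),\tag{1}$$
where $\rho$ is the spread of utility per unit of apparent power and $T_{\max}$ is the longest duration. The numerator comes from replacing every demand by its magnitude, which discards all cancellation. This costs little in a narrow sector. However, the cost diverges as $\theta\to\pi$, where nearly reactive devices of both signs participate, and the argument gives nothing for $\theta\ge\pi$.

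We ask whether an online algorithm can profit from cancellation without knowing which offsetting demands will follow. The main setting is the case of [1] with constant capacity and standing demands, as when permanent connections are granted at a substation. For elastic demands of total magnitude at most $D\ge\max\{1,\ln\rho\}$ times the capacity, the answer is as follows.

| Sector | Reciprocal of the best competitive ratio |
|---|---|
| $\theta<\pi$ | $\Theta\big(1+\log\rho+\log\min\{D,\sec\frac\theta2\}\big)$ |
| $\theta=\pi$ | $\Theta(1+\log\rho+\log D)$ |
| $\pi<\theta\le2\pi$ | $\Theta\big(1+\log\rho+\log D+\sqrt{(\theta-\pi)D}\big)$ |

Cancellation of reactive power can thus be exploited at logarithmic cost. Once active power can cancel too, the cost is polynomial, even for $\rho=1$. The algorithm is deterministic, and the matching bounds hold for randomized algorithms.

We also round the solution for inelastic demands of restricted size, and we treat departing customers. If any two requested intervals are nested or disjoint, capacity is constant, and one customer at most starts in each slot, then (1) holds without its numerator for all $\theta\le\pi$ and demands of at most half the capacity. If intervals may cross, the ratio can be $O(\cos\frac\theta2)$ for every algorithm.

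## II. Related Work

### A. Online Algorithms

Exponential prices are a standard tool for online packing [2], [3]. For the knapsack problem with small nonnegative items, the optimal loss factor is $1+\ln\rho$ [4]. These analyses rely on prices that only increase.

The closest work with cancellation is by Bienkowski et al. [5]. They maximize the number of accepted signed real items, of absolute size in $[1,B/\ln B]$, while keeping the running sum in $[-B,B]$. A two-sided exponential threshold gives them the optimal loss factor $\Theta(\log B)$. The additional difficulty in the plane is that prices can rotate.

In online vector balancing, each vector receives a sign and there are no utilities. There the partial sums of $n$ unit vectors in the plane can be kept to $O(\sqrt{\log n})$ against an oblivious adversary [6]. We use that result in one rounding step.

### B. Alternating Current Power Allocation

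The offline complex-demand knapsack problem was studied in [7]. Wider sectors are treated in [8] and offline scheduling in [9]. The online problem is due to [1], and [10] takes the distribution network into account. We are not aware of an earlier online bound that is logarithmic in $\sec\frac\theta2$, or of a tight one for $\theta\ge\pi$.

## III. Model and Problem Formulation

### A. Customer and Load Model

Customers $k=1,\dots,n$ arrive in order, and $n$ is not announced. Customer $k$ arrives in slot $k$ and reveals a demand $S_k\in\mathbb C\setminus\{0\}$ and a utility $u_k$. The operator immediately and irrevocably chooses a service level $x_k$, which lies in $[0,1]$ for *elastic* demands and in $\{0,1\}$ for *inelastic* demands. Until Section VI, every demand lasts to the end of the horizon.

### B. Optimization under Apparent Power Constraint

With the capacity normalized to $1$, the scheduling problem of [1] becomes
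$$(\mathrm{CSP_S})\qquad \max\ \sum_{k=1}^n u_kx_k\quad\text{subject to}\quad\Big|\sum_{k\le t}S_kx_k\Big|\le1,\quad t=1,\dots,n.$$
The offline optimum must also respect the capacity in every slot. Denote its value by $\mathrm{Opt}$, and its value when all demands are treated as elastic by $\mathrm{Opt}^*\ge\mathrm{Opt}$.

### C. Competitive Ratio

An algorithm must be feasible on every input with probability one. As in [1], its competitive ratio $\mathtt{CR}$ is the infimum of $\mathbb E[\sum_k u_kx_k]/\mathrm{Opt}$ over inputs fixed in advance. The algorithm knows parameters $\theta\in[0,2\pi]$, $\rho\ge1$ and $D\ge1$ for which the following assumptions hold, after rotating the demands and scaling the utilities.

1. $|\arg S_k|\le\frac\theta2$, that is, $\operatorname{Re}S_k\ge|S_k|\cos\frac\theta2$.
2. $|S_k|\le u_k\le\rho|S_k|$.
3. $\sum_k|S_k|\le D$.

Write $z^+=\max\{z,0\}$ for real $z$, and $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$ for complex $z,z'$. With $1/0=\infty$, define
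$$\varepsilon=(\cos\tfrac\theta2)^+,\qquad\beta=(-\cos\tfrac\theta2)^+,\qquad M=\min\{D,1/\varepsilon\},$$
$$\Lambda=\ln(8\rho M)+\sqrt{\beta D}.$$
For $\theta\ge\pi$ we have $\beta=\Theta(\theta-\pi)$. For $\theta<\pi$ we allow $D=\infty$, with $\beta D=0$.

## IV. Competitive Online Algorithm

The algorithm maintains a virtual load $Z$ and a complex price $\lambda$, and it raises a customer's allocation while $\langle\lambda,S_k\rangle<u_k$. By duality, the offline optimum can gain from every movement of $\lambda$. The task is therefore to bound the length of the price trajectory by the utility collected.

We let $\lambda$ point along the outer normal of a convex body $\mathcal B$ and grow exponentially with the distance from $\mathcal B$. Movement of $Z$ towards or away from $\mathcal B$ can be charged to utility. Sliding around $\mathcal B$ turns the price and cannot be charged in this way. For $\theta\le\pi$, though, $Z$ never moves left, so along the top and bottom of $\mathcal B$ it can slide in one direction only. Sliding back and forth requires a nearly vertical tangent, and there we make $\mathcal B$ nearly flat.

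Specifically, set
$$\gamma=\frac1{4M}+\sqrt{\frac\beta D},\qquad\kappa(\varphi)=\gamma+(|\sin\varphi|-\beta)^+,\qquad b(\varphi)=-\frac12\int_\varphi^{\varphi+\pi}\frac{ie^{it}}{\kappa(t)}\,dt.$$
Then $b(\varphi+\pi)=-b(\varphi)$ and $b'(\varphi)=ie^{i\varphi}/\kappa(\varphi)$. Hence $b$ traces the boundary of a convex body $\mathcal B$ centered at $0$, with outer normal $e^{i\varphi}$ and curvature $\kappa(\varphi)$ at $b(\varphi)$.

Each $Z\notin\mathcal B$ has a unique representation $Z=b(\varphi)+re^{i\varphi}$ with $r>0$ and $\varphi$ taken modulo $2\pi$. Here $r=\operatorname{dist}(Z,\mathcal B)$, and these coordinates are continuously differentiable. For $s\ge0$, define
$$\lambda(Z,s)=\big(e^{r-\gamma s}-1\big)^+e^{i\varphi}\quad(Z\notin\mathcal B),\qquad\lambda(Z,s)=0\quad(Z\in\mathcal B).$$

> **Algorithm 1:** $\mathtt{Oval}$
>
> *Initialization:* $Z\leftarrow0$ and $s\leftarrow0$.
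>
> *On the arrival of customer $k$:*
> 1. Let $\xi_k$ be the least $\xi\in[0,1]$ with $\langle\lambda(Z+\xi S_k,\ s+\xi|S_k|),\,S_k\rangle\ge u_k$. If there is none, let $\xi_k=1$.
> 2. Set $Z\leftarrow Z+\xi_kS_k$ and $s\leftarrow s+\xi_k|S_k|$.
> 3. Return $x_k=\xi_k/(6\Lambda)$.

**Theorem 1.** *Under Assumptions 1–3, $\mathtt{Oval}$ returns a feasible elastic solution of $\mathrm{CSP_S}$ with utility at least $\mathrm{Opt}^*/(168\Lambda)$.*

The rule $x_k=1/D$ is also feasible and earns at least $\mathrm{Opt}^*/D$. The rule with the better guarantee therefore has $\mathtt{CR}=\Omega(1/\min\{D,\Lambda\})$. The next theorem transfers this bound to inelastic demands.

**Theorem 2.** *Let $x$ be a feasible elastic solution of $\mathrm{CSP_S}$ produced by a deterministic online algorithm. It can be rounded online to a feasible inelastic solution that serves each customer $k$ with probability at least*

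*(a) $(1-\delta)^2x_k/72$, if $\theta\le\pi$ and all $|S_k|\le\delta$ for a known $\delta<1$;*

*(b) $x_k/4$, for any $\theta$, if a bound $\bar n\ge n$ is known and all $|S_k|\le1/(40\sqrt{\ln(6\bar n)})$.*

We make no running-time claim for the rounding. All proofs appear in the appendix.

## V. Optimality of the Competitive Ratio

**Theorem 3.** *For all $\theta,\rho,D$, every randomized online algorithm for $\mathrm{CSP_S}$ under Assumptions 1–3 has*
$$\mathtt{CR}=O\left(\frac1{\min\{D,\Lambda\}}\right),$$
*with an absolute implied constant. This holds for elastic and for inelastic demands, even if all magnitudes are below any given positive bound.*

The term $\sqrt{\beta D}$ has an economic explanation. When $\theta>\pi$, nearly opposite demands let the operator exchange reactive power for active power in both directions. If the exchange rate follows a random walk, foresight turns its fluctuations into spare capacity, while an online operator gains almost nothing from them.

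## VI. Optimization with Departing Customers

Now let customer $k$ be active only during an interval $T_k$ of at most $T_{\max}$ slots, where $T_{\max}$ is known. The customer arrives and declares $T_k$ in its first slot, and at most one customer arrives per slot. The constraint is $|\sum_{k:t\in T_k}S_kx_k|\le1$ for all $t$. We keep Assumptions 1 and 2 and replace Assumption 3 by $|S_k|\le1$.

**Theorem 4.** *(a) If any two intervals are nested or disjoint, there is an online algorithm for elastic demands with*
$$\mathtt{CR}=\Omega\left(\frac1{\log(1+\rho T_{\max})+\sqrt{\beta T_{\max}}}\right).$$
*It extends to inelastic demands under the conditions and with the losses of Theorem 2, taking $\bar n=T_{\max}$.*

*(b) If intervals are unrestricted and $\theta<\pi$, every online algorithm has $\mathtt{CR}\le14\cos\frac\theta2$, already for $\rho=1$ and $T_{\max}=\lfloor2\sec\frac\theta2\rfloor$.*

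## VII. Conclusion

For standing elastic demands and constant capacity, the best competitive ratio is $\Theta(1/\min\{D,\Lambda\})$. It changes from logarithmic to polynomial as the sector opens beyond a half-plane. The same order holds for inelastic demands within the size limits of Theorem 2, with $\delta$ fixed in part (a). Larger inelastic demands and time-varying capacity remain open.

## Appendix

### A. Duality

**Lemma 1** (Weak duality). *For any $\lambda_1,\dots,\lambda_n\in\mathbb C$,*
$$\mathrm{Opt}^*\le\sum_k\big(u_k-\langle\lambda_k,S_k\rangle\big)^++|\lambda_n|+\sum_{k<n}|\lambda_{k+1}-\lambda_k|.$$

*Proof.* Let $x$ be feasible and put $z_k=\sum_{j\le k}S_jx_j$. Since $0\le x_k\le1$,
$$u_kx_k\le(u_k-\langle\lambda_k,S_k\rangle)^++\langle\lambda_k,z_k-z_{k-1}\rangle.$$
The last terms sum to $\langle\lambda_n,z_n\rangle+\sum_{k<n}\langle\lambda_k-\lambda_{k+1},z_k\rangle$, and every $|z_k|\le1$. ∎

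### B. Primal-Dual Schema

View the virtual load as a polygonal path $Z(s)$, $0\le s\le\ell$, parametrized by arc length. Customer $k$ contributes a segment of length $\xi_k|S_k|$. On it, put $v=Z'=S_k/|S_k|$ and $a=u_k/|S_k|\in[1,\rho]$. Write
$$\lambda(s)=\lambda(Z(s),s),\qquad A=\sum_ku_k\xi_k=\int_0^\ell a\,ds.$$
Step 1 of the algorithm ensures that, along the path,
$$\langle\lambda,v\rangle\le a.\tag{2}$$

Let $r(s)=\operatorname{dist}(Z(s),\mathcal B)$, $y(s)=|\lambda(s)|$ and $\mathcal J=\{s:y(s)>0\}$. The function $r-\gamma s$ is convex on each segment, so $\mathcal J$ is a finite union of intervals. Since $r=0$ near $s=0$, we have $r\ge\gamma s>0$ on the closure of $\mathcal J$. Thus the normal angle $\varphi(s)$ is defined and piecewise continuously differentiable there, and $y$ and $\lambda$ are Lipschitz on $[0,\ell]$. Statements about derivatives hold almost everywhere.

Differentiating $Z=b(\varphi)+re^{i\varphi}$ on $\mathcal J$ gives
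$$v=e^{i\varphi}(r'+i\tau),\qquad\tau=\Big(r+\frac1{\kappa(\varphi)}\Big)\varphi',\qquad(r')^2+\tau^2=1.\tag{3}$$
In particular, $\langle\lambda,v\rangle=yr'$. We prove four claims.

- **(A1)** $y(\ell)+\int_0^\ell|y'|\le4A$, and $y(s)\le2\rho s$ for all $s$.
- **(A2)** $\int_{\mathcal J}y|\varphi'|\le23A$.
- **(A3)** $\int_0^\ell\langle\lambda,v\rangle\ge0$.
- **(A4)** $|Z(s)|\le6\Lambda$ for all $s$.

***Proof of* (A1).** On $\mathcal J$, put $g=(1+y)r'$, so that $y'=g-\gamma(1+y)$. By (2) and $|r'|\le1\le a$, we have $g\le2a$. Hence $y(s)\le2\rho s$.

Let $G=\gamma\int_{\mathcal J}(1+y)$. Since $y(0)=0$, we have $y(\ell)+G=\int_{\mathcal J}g$. Therefore
$$y(\ell)+G+\int_{\mathcal J}|g|=2\int_{\mathcal J}g^+\le4A.\tag{4}$$
The claim follows because $\int_0^\ell|y'|\le G+\int_{\mathcal J}|g|$.

***Proof of* (A2).** Let $\psi=\arccos(\cos\varphi)\in[0,\pi]$ be the unsigned angle between the price and the positive real axis. Then $|\psi'|=|\varphi'|$.

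Consider a point where $\psi'>0$. There $\varphi'$, and hence $\tau$, has the sign of $\sin\varphi$. Assumption 1 and (3) give
$$-\beta\le\operatorname{Re}v=r'\cos\varphi-|\tau||\sin\varphi|.$$
Since $1\le|r'|+|\tau|$ and $\beta\le1$, it follows that
$$|\tau||\sin\varphi|\le|r'|+\beta\le2|r'|+\beta|\tau|.$$
By (3) and the choice of curvature,
$$\psi'\le\kappa(\varphi)|\tau|=\gamma|\tau|+(|\sin\varphi|-\beta)^+|\tau|\le\gamma+2|r'|.$$
Multiplying by $y$ and using (4), we obtain
$$\int_{\mathcal J}y\,(\psi')^+\le G+2\int_{\mathcal J}|g|\le8A.$$

To bound turning in the other direction, integrate $y\,(\psi-\frac\pi2)'$ by parts on each component of $\mathcal J$. The function $y$ vanishes at every endpoint except possibly $\ell$, and $|\psi-\frac\pi2|\le\frac\pi2$. By (A1),
$$-\int_{\mathcal J}y\psi'\le\frac\pi2\Big(y(\ell)+\int_0^\ell|y'|\Big)\le2\pi A.$$
As $|\psi'|=2(\psi')^+-\psi'$, the integral in (A2) is at most $(16+2\pi)A\le23A$.

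***Proof of* (A3).** The function $H(w)=\int_0^w(e^t-1)^+dt$ is nonnegative for all real $w$, and
$$\int_0^\ell yr'\ge\int_0^\ell y\,(r'-\gamma)=H\big(r(\ell)-\gamma\ell\big)\ge0.$$

***Proof of* (A4).** Using $\sin t\ge2t/\pi$ on $[0,\frac\pi2]$, we get
$$|b(\varphi)|\le\int_0^{\pi/2}\frac{dt}{\kappa(t)}\le\frac\pi2\int_0^1\frac{dw}{\gamma+(w-\beta)^+}\le\frac\pi2\Big(\frac\beta\gamma+\ln\big(1+\tfrac1\gamma\big)\Big)\le\frac\pi2\Lambda.$$
The last step uses $\beta/\gamma\le\sqrt{\beta D}$ and $1/\gamma\le4M$. Also $r\le\gamma s+\ln(1+y)$, so (A1) yields
$$|Z(s)|\le\tfrac\pi2\Lambda+\gamma s+\ln(1+2\rho s).\tag{5}$$

Since $6\Lambda>1$, we may suppose $|Z|\ge1$. We have $s\le D$, and if $\varepsilon>0$ then also $\varepsilon s\le\operatorname{Re}Z\le|Z|$. Thus $s\le M|Z|$, and
$$\gamma s\le\tfrac14|Z|+\sqrt{\beta D},$$
$$\ln(1+2\rho s)\le\ln\big(8\rho M(1+\tfrac14|Z|)\big)\le\ln(8\rho M)+\tfrac14|Z|.$$
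Substituting into (5) gives $|Z|\le(\pi+2)\Lambda\le6\Lambda$.

### C. Proof of Theorem 1

Feasibility follows from (A4). To bound $\mathrm{Opt}^*$, we choose a point $s_k$ in the segment of each customer $k$ and apply Lemma 1 with $\lambda_k=\lambda(s_k)$.

If $\xi_k<1$, let $s_k$ be the end of the segment, which may have length zero. Then $(u_k-\langle\lambda_k,S_k\rangle)^+=0$. If $\xi_k=1$, the mean value theorem gives an $s_k$ for which $u_k-\langle\lambda_k,S_k\rangle$ equals the integral of $a-\langle\lambda,v\rangle$ over the segment. This integrand is nonnegative by (2), so (A3) implies
$$\sum_k\big(u_k-\langle\lambda_k,S_k\rangle\big)^+\le\int_0^\ell\big(a-\langle\lambda,v\rangle\big)\le A.$$

Since $s_1\le\dots\le s_n$, claims (A1) and (A2) give
$$|\lambda_n|+\sum_{k<n}|\lambda_{k+1}-\lambda_k|\le y(\ell)+\int_0^\ell|\lambda'|\le y(\ell)+\int_0^\ell|y'|+\int_{\mathcal J}y|\varphi'|\le27A.$$
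Hence $\mathrm{Opt}^*\le28A$, while the algorithm earns $A/(6\Lambda)$. ∎

### D. Proof of Theorem 2

**Part (a).** Let $\eta=(1-\delta)/3$ and $\alpha=\eta^2/4$. Call customer $k$ *heavy* if $\operatorname{Re}S_k>\eta$, and *light* otherwise. All real parts are nonnegative and $\sum_kx_k\operatorname{Re}S_k\le1$, so $\sum_{k\text{ heavy}}\eta x_k\le1$. As in [1], an initial fair coin selects the class to be served. The probabilities below are conditional on this coin.

*Heavy demands.* Draw $U$ uniformly from $[0,1)$. Serve only the heavy customer, if any, at which the running sum of $\eta x_k$ over heavy customers first exceeds $U$. This is feasible and serves $k$ with probability $\eta x_k$.

*Light demands.* Let $Y$ be the load served before light customer $k$ arrives. Put $\sigma=1$ if $\operatorname{Im}S_k\ge0$ and $\sigma=-1$ otherwise, and define the event
$$E_k=\{\operatorname{Re}Y\le\eta\ \text{ and }\ \sigma\operatorname{Im}Y\le\eta\}.$$
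If $E_k$ occurs, serve $k$ with probability $\alpha x_k/\mathbb P[E_k]$, and otherwise reject. The number $\mathbb P[E_k]$ is determined by the input seen so far. Dividing by it is a standard device in online rounding; compare [11].

The rule preserves $0\le\operatorname{Re}Y\le2\eta$ and $|\operatorname{Im}Y|\le\delta+\eta$, so $|Y|\le1$ always. It remains to show that $\mathbb P[E_k]\ge\alpha$, so that the rule is well defined.

By induction, each earlier light customer $j$ was served with probability exactly $\alpha x_j$. Hence $\mathbb E[\operatorname{Re}Y]\le\alpha$. Moreover $|\mathbb E[Y]|\le\alpha(1+1/\eta)$, because $x$ is feasible and the heavy customers contribute at most $1/\eta$ in magnitude to its load. Markov's inequality, applied to the nonnegative variables $\operatorname{Re}Y$ and $1+\sigma\operatorname{Im}Y$, gives
$$\mathbb P[E_k]\ge1-\frac\alpha\eta-\frac{1+\alpha(1+1/\eta)}{1+\eta}=\frac\eta{1+\eta}-\frac\eta2\ge\frac\eta4\ge\alpha.$$
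Including the coin, every customer is served with probability at least $\alpha x_k/2=(1-\delta)^2x_k/72$.

**Part (b).** We combine the digit-by-digit rounding of [12] with Lemma 2 below. Put $\delta=1/(40\sqrt{\ln(6\bar n)})$ and choose $L$ with $2^L\ge8\bar n$. Let $p_k$ be $x_k/4+1/(8\bar n)$ rounded up to a multiple of $2^{-L}$. Every partial sum of the $p_kS_k$ has magnitude at most $\frac12$.

Run $L$ independent copies of the algorithm of Lemma 2. Multiply all signs of each copy by one independent uniform sign, which makes them unbiased.

When $k$ arrives, start from the value $p_k$ and process $j=L,\dots,1$. If the current value is an odd multiple of $2^{-j}$, feed $S_k/\delta$ to copy $j$ and add $2^{-j}$ times the returned sign. Otherwise feed it $0$ and leave the value unchanged. The result is $X_k\in\{0,1\}$ with $\mathbb E[X_k]=p_k$.

The input of copy $j$ depends only on copies of larger index, so Lemma 2 applies conditionally on them. Let $W_t=\sum_{k\le t}(X_k-p_k)S_k$. Convexity and $\sum_j2^{-j}\le1$ give
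$$\mathbb E\exp\big(\langle W_t,w\rangle^2/(100\delta^2)\big)\le2$$
for every unit $w$. Taking $w=1$ and $w=i$, we obtain
$$\mathbb P\big[\max_t|W_t|>\tfrac12\big]\le4\bar n\,e^{-1/(800\delta^2)}=\frac1{9\bar n}.$$
Follow the decisions $X_k$ until one would violate the capacity, and reject everyone from then on. Customer $k$ is served with probability at least $p_k-1/(9\bar n)\ge x_k/4$. ∎

**Lemma 2** ([6, Theorem 1]). *There is a randomized online algorithm that assigns signs $\sigma_k\in\{-1,1\}$ to any fixed sequence of vectors $v_k$ of Euclidean norm at most $1$, such that $\mathbb E\exp(\langle\sum_{k\le t}\sigma_kv_k,w\rangle^2/100)\le2$ for every $t$ and every unit vector $w$.*

### E. Proof of Theorem 3

By convexity, the expected decisions of a randomized algorithm form a feasible deterministic elastic algorithm with the same utility. All offline solutions used below are integral. Splitting each demand and its utility into equal consecutive pieces keeps these solutions feasible, and an algorithm for the split input induces an elastic one for the original input.

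It therefore suffices to consider a deterministic elastic algorithm that earns at least a fraction $c\le1$ of each offline value below, and to bound $c$.

**Logarithmic terms.** We use the classical staging argument, as in [4]. Suppose the input has stages $j=0,\dots,J$. Suppose further that stage $j$ can be served completely on its own, has total utility $2^{j-1}$, and pays $2^j$ per unit of active power.

Let $p_j\ge0$ be the active power that the algorithm serves in stage $j$, so that $\sum_jp_j\le1$. The input may end after any stage, so
$$\sum_{l\le j}2^lp_l\ge c\,2^{j-1}\qquad(0\le j\le J).$$
Multiplying by $2^{-j}$ and summing over $j$ gives $c\le4/(J+1)$. The following two inputs have this form and satisfy Assumptions 1–3.

- Take $J=\lfloor\min\{\log_2\rho,D\}\rfloor$. Stage $j$ is a single demand $\frac12$ with utility $2^{j-1}$. The total magnitude is $(J+1)/2\le D$.
- Take $J=\lfloor\log_2M\rfloor$. Stage $j$ consists of $2^j$ demands $\frac12\big(2^{-j}\pm i\sqrt{1-4^{-j}}\big)$ with alternating signs, each of utility $\frac12$. Within a stage, both coordinates of each partial sum are at most $\frac12$ in absolute value. Also $2^{-j}\ge\varepsilon$, and the total magnitude is less than $2^J\le D$.

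Consequently,
$$\frac1c\ge\frac14\max\big\{\min\{\log_2\rho,D\},\ \log_2M\big\}.\tag{6}$$

**Square-root term.** We show that
$$\frac1c\ge\frac{\sqrt{\beta D}}{80}.\tag{7}$$
This is trivial if $\beta D<4$. Otherwise put
$$R=2\lfloor D/4\rfloor\ge D/4,\qquad K=\big\lceil\sqrt{\beta R}\,\big\rceil\le2\sqrt{\beta R},\qquad h=\beta/K.$$
Let $w_1,\dots,w_R$ be the stationary simple random walk on the path $\{0,\dots,K\}$. Each step is $\pm1$. It has conditional mean zero unless the walk is at an endpoint, which at any given time has probability $1/K$.

In round $t$, present the two demands
$$S_t^\pm=\frac12\Big(\frac h2\pm(hw_t+i)\Big),$$
each with utility equal to its magnitude. We have $\frac12\le|S_t^\pm|\le1$ and $\operatorname{Re}S_t^\pm\ge-\frac\beta2\ge-\beta|S_t^\pm|$. The total magnitude is at most $2R\le D$, so Assumptions 1–3 hold.

If $w_{t+1}=w_t+1$, then $S_{t+1}^-=-S_t^+$. If $w_{t+1}=w_t-1$, then $S_{t+1}^+=-S_t^-$. Serving the opposite pair for every odd $t$ is feasible, so the offline value is at least $R/2$ for every outcome of the walk.

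Let $x_t^\pm$ be the algorithm's decisions. Its utility is at most $X=\sum_t(x_t^++x_t^-)$. Let $Q_t\in[-1,1]$ be its reactive load after round $t$, with $Q_0=0$. Its final active load is
$$\frac h4X+h\sum_{t=1}^Rw_t(Q_t-Q_{t-1})\le1.$$
Summation by parts gives
$$\frac X4\le\frac1h+K+\sum_{t<R}Q_t(w_{t+1}-w_t).$$
Since $Q_t$ depends only on $w_1,\dots,w_t$, each term of the last sum has expectation at most $1/K$. Therefore
$$\frac{cR}2\le\mathbb E[X]\le\frac{8K}\beta+\frac{4R}K\le20\sqrt{R/\beta}.$$
Together with $R\ge D/4$, this proves (7). Combining (6), (7) and $c\le1$ gives $1/c=\Omega(\min\{D,\Lambda\})$. ∎

### F. Proof of Theorem 4

**Part (a).** Let $\mathcal N_t$ be the customers active in slot $t$, listed in order of arrival, and let $t_k$ be the first slot of $T_k$. Since arrival slots are distinct, $|\mathcal N_t|\le T_{\max}$.

If $k\in\mathcal N_t$, nestedness shows that the prefix of $\mathcal N_t$ ending at $k$ is $\{j:T_j\supseteq T_k\}=\mathcal N_{t_k}$. Thus a schedule is feasible exactly when its restriction to each $\mathcal N_t$ is feasible for $\mathrm{CSP_S}$. With $u_k'=u_kT_{\max}/|T_k|$, the objective decomposes as
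$$\sum_ku_kx_k=\frac1{T_{\max}}\sum_t\sum_{k\in\mathcal N_t}u_k'x_k.\tag{8}$$

Each $\mathcal N_t$, with utilities $u'$, satisfies Assumptions 1–3 with parameters $\theta$, $\rho T_{\max}$ and $D=T_{\max}$. Decide on customer $k$ by running the algorithm of Section IV on $\mathcal N_{t_k}$, using the same random bits in all runs. The decisions on each $\mathcal N_t$ then form a single run of that algorithm. Apply Theorem 1, and Theorem 2 if needed, against the restriction of an optimal schedule to $\mathcal N_t$. Summing over $t$ and using (8) proves the bound.

**Part (b).** We may assume $\varepsilon\le\frac12$. Let $L=\lfloor1/(2\varepsilon)\rfloor\ge1/(4\varepsilon)$ and $S^\pm=\frac12e^{\pm i\theta/2}$. Take three groups of customers, each indexed by $j=1,\dots,L$, with all utilities equal to $\frac12$:

1. demand $S^+$ on $[2j-1,\,4L]$;
2. demand $S^-$ on $[2j,\,2j+2L-1]$;
3. demand $S^-$ on $[2j+2L,\,4L]$.

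Serving everyone produces loads of magnitude at most $L\varepsilon+\frac12\le1$, so $\mathrm{Opt}=3L/2$.

An online algorithm must be feasible in slot $4L$ even if the third group never arrives. It therefore serves total magnitude at most $1$ from the first group. The constraints in slots $2L$ and $4L$ then limit the second and third groups to total magnitude $2$ each. Its utility is at most $5$, so $\mathtt{CR}\le10/(3L)\le14\varepsilon$. ∎

**Remark.** The condition $\delta<1$ in Theorem 2(a) is needed for rounding with constant loss. Let the demands alternate between $e^{i\theta/2}$ and $e^{-i\theta/2}$, with unit utilities and $0<\varepsilon\le\frac12$. Since $|2\varepsilon+e^{\pm i\theta/2}|^2=1+8\varepsilon^2$, an inelastic solution serves at most two customers. Serving half of each demand in $\lfloor1/(2\varepsilon)\rfloor$ pairs is feasible and earns $\lfloor1/(2\varepsilon)\rfloor$.

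## References

[1] A. Karapetyan, M. Khonji, C.-K. Chau, and K. Elbassioni, "Online algorithm for demand response with inelastic demands and apparent power constraint," arXiv:1611.00559, 2016.

[2] B. Awerbuch, Y. Azar, and S. Plotkin, "Throughput-competitive on-line routing," in *FOCS*, 1993.

[3] N. Buchbinder and J. Naor, "The design of competitive online algorithms via a primal–dual approach," *Foundations and Trends in Theoretical Computer Science*, vol. 3, pp. 93–263, 2009.

[4] Y. Zhou, D. Chakrabarty, and R. Lukose, "Budget constrained bidding in keyword auctions and online knapsack problems," in *WINE*, 2008.

[5] M. Bienkowski, J. Dallot, D. Danelski, M. Pacut, and S. Schmid, "Competitive transaction admission in PCNs: Online knapsack with positive and negative items," arXiv:2604.08205, 2026.

[6] J. Kulkarni, V. Reis, and T. Rothvoss, "Optimal online discrepancy minimization," in *STOC*, 2024. arXiv:2308.01406.

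[7] L. Yu and C.-K. Chau, "Complex-demand knapsack problems and incentives in AC power systems," in *AAMAS*, 2013.

[8] C.-K. Chau, K. Elbassioni, and M. Khonji, "Truthful mechanisms for combinatorial allocation of electric power in alternating current electric systems for smart grid," *ACM Transactions on Economics and Computation*, 2016. arXiv:1507.01762.

[9] M. Khonji, A. Karapetyan, K. Elbassioni, and C.-K. Chau, "Complex-demand scheduling problem with application in smart grid," in *COCOON*, 2016.

[10] A. Karapetyan, M. Khonji, S. C.-K. Chau, K. Elbassioni, H. Zeineldin, T. H. M. El-Fouly, and A. Al-Durra, "A competitive scheduling algorithm for online demand response in islanded microgrids," *IEEE Transactions on Power Systems*, 2021.

[11] S. Alaei, "Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers," *SIAM Journal on Computing*, vol. 43, pp. 930–972, 2014.

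[12] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European Journal of Combinatorics*, vol. 7, pp. 151–160, 1986.
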